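\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,semicolon,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\Search}{\operatorname{Search}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{Sum Estimation via Vector Similarity Search\\ with Imperfect Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel densities, softmax denominators and attention outputs over $n$ objects can be estimated from logarithmically many results of a vector similarity search. The known black-box reductions with this cost assume exact search, and extending them to indexes that make mistakes has been left open. In this work, we solve this problem for mistakes measured by recall. Suppose that, on every set and for every $k$, an index returns in expectation a fraction $r>0$ of the true top $k$, and that separate builds are independent. The missed objects may be chosen adversarially. Given $r$, we estimate the sum with relative standard deviation $\epsilon$ from $\cO((\log n+\epsilon^{-2})/r)$ retrieved objects, using two rounds of searches and $\cO(\log(2/\epsilon)/r)$ stored copies per object. The estimate is exactly unbiased for every index, even one that violates the recall assumption. For $r\le 0.99$, small $\epsilon$ and large $n$, both costs are optimal up to constant factors among unbiased methods that index subsets of the data and have a fixed, sublinear retrieval budget. We also show that if recall holds only on average over random subsets, the best relative error achievable at sublinear cost is $\Theta(1-r)$.
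\end{abstract}

\section{Introduction}
\label{sec:intro}

Large collections of embeddings are usually stored in a vector similarity search index, such as a proximity graph \citep{malkov} or a clustering-based index \citep{johnson}. These indexes are fast because they are allowed to be wrong. Their quality is reported as \emph{recall}, the fraction of the true top-$k$ objects that they return \citep{annbench}.

An index can also help to estimate a sum $F=\sum_{x\in X}f(x,q)$ over all $n$ objects, such as a kernel density estimate (KDE), a softmax denominator, or the number of vectors in a ball. \citet{uai2017} obtained relative error $\epsilon$ from $\cO(\sqrt n/\epsilon)$ objects. \citet{source} reduced this to $\cO(\epsilon^{-2}\log n)$ by splitting the data into random levels, and \citet{zharkov} reduced it to $\cO(\log n+\epsilon^{-2})$ with an adaptive method. The last two analyses require perfect recall, and both papers ask for guarantees that survive retrieval errors. The difficulty is that their weights are inverse probabilities of retrieval. Once the index makes mistakes, these probabilities are unknown and differ between objects. Repeating a top-$k$ search need not help, since an index with recall $0.95$ can omit the same five of the top hundred objects every time.

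In this work, we use weights that do not involve the behavior of the index. We take nested random samples at rates $1,1/2,1/4,\dots$ and give an object the weight $2^\ell$ if the first sample from which it is retrieved has rate $2^{-\ell}$. This is how surveys correct for nonresponse \citep{hansen}, and it is unbiased whatever the index does. The main work is to control the variance at optimal cost when the index chooses what to miss. We combine a few deep searches, which find most of the mass, with shallow searches on random shards, in which an important object ranks too high to be hidden. A first round of searches, itself unreliable, decides how to divide the budget among the levels.

Our contributions are as follows. The two notions of recall are defined in Section~\ref{sec:setting}.
\begin{itemize}
\item We give an estimator that is unbiased for every index, with an exact formula for its variance (Proposition~\ref{prop:unbiased}).
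\item With recall $r$ on average over random subsets, we bound its expected relative error by $4(1-r+k^{-1/2})$ using $\cO(k\log n)$ retrieved objects. A term of order $1-r$ is unavoidable at sublinear cost (Theorem~\ref{thm:average} and Proposition~\ref{prop:floor}).
\item With recall $r$ on every set, we reach any relative error $\epsilon$ using $\cO((\log n+\epsilon^{-2})/r)$ retrieved objects (Theorem~\ref{thm:main}). Thus any constant recall achieves the bound that \citet{zharkov} obtained for exact search. The result extends to attention.
\item We prove lower bounds for methods that index subsets of the data (Theorem~\ref{thm:lower}). For $r\le0.99$, small $\epsilon$ and large $n$, they match our retrieval and storage costs. The $\log n$ term of the lower bound is for unbiased methods with a fixed budget.
\end{itemize}
Section~\ref{sec:setting} describes the model, Section~\ref{sec:method} gives the method and its analysis, and Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:related} and~\ref{sec:discussion} cover related work and limitations.

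\section{Setting}
\label{sec:setting}

Let $X$ be a set of $n\ge2$ objects. We fix a query $q$, write $f(x)=f(x,q)\ge0$, and wish to estimate $F=\sum_{x\in X}f(x)$. Objects are ranked by decreasing $f$, with ties broken by a fixed order on $X$. For $S\subseteq X$, let $\Top_k(S)$ be the $\min(k,|S|)$ highest-ranked objects of $S$. Let $f_m$ be the $m$th largest value, let $f_{n+1}=0$, and let $T_m=\Top_m(X)$. We will use the identities
\begin{align}
\label{eq:layers}
f=\sum_{m=1}^n(f_m-f_{m+1})\one_{T_m},\qquad F=\sum_{m=1}^n m(f_m-f_{m+1}).
\end{align}

\paragraph{Indexes}
An index built on $S$ answers $\Search(S,k)$ with at most $k$ objects of $S$ and their values. The answer is an arbitrary function of $S$, $f$, $k$ and a random seed. Each build has its own independent seed. Put $p=1-r$ and consider the condition
\begin{align}
\label{eq:recall}
\Ex\,\bigl|\Top_k(S)\setminus\Search(S,k)\bigr|\le pk\qquad\text{for all }k\ge1 .
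\end{align}
The index has \emph{per-set recall} $r$ if Equation~\ref{eq:recall} holds for every fixed $S$. It has \emph{average recall} $r$ if, for each integer $\ell\ge0$, Equation~\ref{eq:recall} holds when $S$ keeps each object independently with probability $2^{-\ell}$ and the expectation includes $S$. Average recall is the weaker condition. Both concern the fixed query, and neither specifies which objects are missed.

\paragraph{Costs}
Before seeing the query, a \emph{method} chooses subsets of $X$, possibly at random, and builds an index on each. At query time it may search these indexes and evaluate $f$ directly on objects of its choice. This is the access model of \citet{zharkov} with an inexact oracle. We measure three costs.
\begin{itemize}
\item The method has \emph{budget} $Q$ if the parameters $k$ of its searches sum to at most $Q$ in every run, and it makes at most $Q$ direct evaluations in expectation.
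\item It \emph{opens} $t$ indexes if it searches at most $t$ distinct indexes in every run.
\item It stores $\sigma$ \emph{copies} if the expected total size of the indexed sets is at most $\sigma n$.
\end{itemize}
All constants hidden by $\cO$, $\Omega$ and $\Theta$ are absolute.

\section{Method \& Analysis}
\label{sec:method}

\subsection{An estimate that is unbiased for every index}

Let $L=\lceil\log_2n\rceil$ and $X_0=X$. For $\ell<L$, form $X_{\ell+1}$ by promoting each object of $X_\ell$ independently with probability $1/2$. The expected total size of these levels is below $2n$.

Let $R_\ell\subseteq X_\ell$ be the set retrieved from level $\ell$. We evaluate the last level directly, so $R_L=X_L$, at an expected cost of at most one evaluation. Our only requirement is that retrieval does not look ahead: given $X_0,R_0,\dots,X_\ell,R_\ell$, the promotions from $X_\ell$ must still be independent fair coins. This holds when $R_\ell$ comes from indexes built on $X_\ell$ or on fresh random partitions of $X_\ell$. Define
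\begin{align}
\label{eq:estimate}
W_x=\begin{cases}2^{\min\{\ell:\,x\in R_\ell\}}&\text{if $x$ is retrieved,}\\0&\text{otherwise,}\end{cases}
\qquad E=\sum_{x\in X}W_xf(x).
\end{align}

\begin{proposition}
\label{prop:unbiased}
For every index, the weights $W_x$ have mean $1$ and are pairwise uncorrelated, and
\begin{align}
\label{eq:variance}
\Var(W_x)=\sum_{\ell<L}2^\ell\Pr(x\notin R_0\cup\dots\cup R_\ell\mid x\in X_\ell).
\end{align}
In particular, $\Ex[E]=F$ and $\Var(E)=\sum_xf(x)^2\Var(W_x)$.
\end{proposition}
\begin{proof}
Let $A_{x,\ell}$ indicate that $x\in X_\ell\setminus(R_0\cup\dots\cup R_\ell)$. Let $\xi_{x,\ell}\in\{\pm1\}$ be the coin for $x$ at level $\ell$, with $+1$ meaning promotion. Start $x$ with weight $1$. As long as it has not been retrieved, double its weight when it is promoted and set its weight to zero when it is not. The final weight is $W_x$, so
\begin{align}
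\label{eq:martingale}
W_x=1+\sum_{\ell<L}2^\ell A_{x,\ell}\,\xi_{x,\ell}.
\end{align}
The coins of level $\ell$ are independent of one another, of earlier coins, and of all $A_{y,j}$ with $j\le\ell$. Hence the summands have mean zero and are orthogonal for distinct pairs $(x,\ell)$. The second moment of a summand is $4^\ell\Pr(A_{x,\ell}=1)$, and $\Pr(x\in X_\ell)=2^{-\ell}$.
\end{proof}

It follows that $\sum_xW_x(W_x-1)f(x)^2$ is an unbiased estimate of $\Var(E)$, again for every index.

\subsection{Error under average recall}

A \emph{sweep} of an index to depth $k\ge1$ searches it with the parameters $1,2,4,\dots,2^{\lceil\log_2k\rceil}$ and takes the union of the answers. These parameters sum to less than $4k$. Under per-set recall $r$, applying Equation~\ref{eq:recall} to the power of two in $[b,2b)$ gives
\begin{align}
\label{eq:sweep}
\Ex\bigl[\text{number of objects of $\Top_b(S)$ missed by the sweep}\bigr]\le2pb\qquad\text{for all integers }b\le k.
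\end{align}
Sweeps alone already give a guarantee under the weaker assumption.

\begin{theorem}
\label{thm:average}
Let $k\ge4$, build one index on each $X_\ell$ with $\ell<L$, and let $R_\ell$ be its sweep to depth $k$. If the index has average recall $r$, then
\begin{align}
\Ex|E-F|\le4\left(1-r+\frac1{\sqrt k}\right)F.
\end{align}
\end{theorem}
\begin{proof}
Let $H=\sum_{x\in T_m}W_x$. By Equation~\ref{eq:layers}, it suffices to show $\Ex|H-m|\le4m(p+k^{-1/2})$ for every $m$. Let $a\ge0$ be the least integer with $\mu=m2^{-a}\le k/2$. Then $a<L$, $\mu\ge1$, and $m(2^a-1)\le4m^2/k$.

Let $H'$ be the sum over $T_m$ of the right side of Equation~\ref{eq:martingale}, keeping only the terms $\ell<a$. It has mean $m$ and variance at most $m(2^a-1)$, so $\Ex(m-H')_+\le m/\sqrt k$. Since the weights are nonnegative, $H\ge H'-2^aU$, where $U=\sum_{x\in T_m}A_{x,a}$.

Let $B=|T_m\cap X_a|$ and let $k'$ be the power of two in $[\mu,2\mu)$. Then $U\le|\Top_{k'}(X_a)\setminus R_a|+(B-\mu)_+$. The variable $2^aB$ has mean $m$ and variance $m(2^a-1)$, so $2^a\Ex[U]\le2pm+m/\sqrt k$. Finally, $\Ex[H]=m$ gives $\Ex|H-m|=2\Ex(m-H)_+\le4pm+4m/\sqrt k$.
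\end{proof}

\subsection{Arbitrarily small error under per-set recall}

We now state our main result.

\begin{theorem}
\label{thm:main}
For every $r\in(0,1]$ and $\epsilon\in(0,1)$ there is a method, making its searches in two parallel rounds, with
\begin{align}
Q=\cO\!\left(\frac{\log n+\epsilon^{-2}}r\right),\quad
t=\cO\!\left(\frac{\log n+(1-r)^2\epsilon^{-2}}r\right),\quad
\sigma=\cO\!\left(\frac{\log(2+(1-r)/\epsilon)}r\right).
\end{align}
For every index, its weights have mean $1$ and are pairwise uncorrelated, so $\Ex[E]=F$. If the index has per-set recall $r$, then $\Var(E)\le\epsilon^2F^2$.
\end{theorem}

We describe the method and then give the proof. Three lemmas are proved in Appendix~\ref{app:lemmas}, and all three assume per-set recall $r$.

\paragraph{Probes}
Equation~\ref{eq:sweep} allows an object of rank beyond $1/p$ to be missed with certainty. Splitting the set into random shards removes this freedom, at the price of opening more indexes.

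\begin{lemma}
\label{lem:probe}
For any set $S$ and any $\bar w\ge1$, we can index $\cO(\log(2+p\bar w)/r)$ copies of $S$ so as to support a \emph{probe} of any width $w\in[1,\bar w]$. The probe is nonadaptive, has search parameters summing to $\cO(w/r)$, and opens $\cO((1+pw)/r)$ indexes. It misses the object of rank $b$ in $S$ with probability at most $b/w$.
\end{lemma}

\paragraph{Dividing the budget}
For $u=0,\dots,L$, let $Y_u$ be a \emph{pilot} sample that keeps each object independently with probability $2^{-u}$. These samples are independent of one another and of the levels. Probe each $Y_u$ with width $48$. Let $g_u$ be the value of the second-ranked object returned, or $0$ if fewer than two are returned. Put $G=\sum_u2^ug_u$. For $\kappa\ge1$, set $\alpha_u=\kappa g_u/G$, with $\alpha_u=0$ if $G=0$, and define
\begin{align}
\label{eq:width}
w_\ell(\kappa)=1+2^{-\ell/2}\Bigl(\kappa+\sum_{u:\,2^\ell\alpha_u\ge1}2^u\sqrt{\alpha_u}\Bigr).
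\end{align}
Intuitively, $g_u$ suggests that about $2^u$ objects have value at least $g_u$, and that they should be sampled at rate $\alpha_u$. We therefore spend $2^u\alpha_u$ at the level with that rate. The slow decay over later levels protects against a pilot that undercounts. Since $\sum_u2^u\alpha_u\le\kappa$ and $\sum_{j\ge0}2^{-j/2}<3.5$, every outcome of the pilot satisfies
\begin{align}
\label{eq:total}
w_\ell(\kappa)\le1+2\kappa,\qquad\sum_{\ell<L}w_\ell(\kappa)\le L+7\kappa .
\end{align}

Algorithm~\ref{alg:main} gives the method, where $C$ is a sufficiently large constant. The probes only have to account for the fraction $p$ that the sweeps miss, so they receive the smaller parameter $K'$.

\begin{algorithm}[tb]
\caption{Estimate with imperfect recall}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Parameters:} $K=C/\epsilon^2$ and $K'=\max(1,pK)$
\STATE {\bfseries Preprocessing} (all structures use independent randomness):
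\STATE \quad On each $Y_u$, build a probe structure with $\bar w=48$
\STATE \quad On each $X_\ell$ with $\ell<L$, build one index and a probe structure with $\bar w=720(1+2K')$
\STATE {\bfseries Round 1:} Probe each $Y_u$ with width $48$ and compute $g_u$
\STATE {\bfseries Round 2:}
\FOR{$\ell=0,\dots,L-1$ in parallel}
\STATE Sweep the index on $X_\ell$ to depth $4w_\ell(K)$
\STATE Probe $X_\ell$ with width $720\,w_\ell(K')$
\STATE $R_\ell\leftarrow$ the union of the two results
\ENDFOR
\STATE $R_L\leftarrow X_L$
\RETURN $E$ from Equation~\ref{eq:estimate}
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the costs. By Equation~\ref{eq:total}, the sweeps use budget $\cO(L+K)$ and open $L$ indexes. By Lemma~\ref{lem:probe}, the probes of both rounds use budget $\cO((L+K')/r)$ and open $\cO((L+pK')/r)$ indexes. The sets $X_\ell$ and $Y_u$ have expected total size below $4n$, so we store $\cO(\log(2+pK')/r)$ copies. The stated bounds follow from $K'\le K$ and $pK'\le1+p^2K$.

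The pilot is independent of the levels, so Proposition~\ref{prop:unbiased} applies conditionally on it. The conditional means all equal $1$. Thus the weights also have mean $1$ and are uncorrelated unconditionally, and $\Var(W_x)=\Ex\Var(W_x\mid\text{pilot})$.

For the variance, we first identify the level from which the widths are large enough for $T_m$.

\begin{lemma}
\label{lem:pilot}
For each $m$ with $f_m>0$ there is a function $D_m\ge m$ of the pilot such that $\Ex[D_m]=\cO(F/f_m)$ and, for all $\kappa\ge1$,
\begin{align}
2^\ell\ge D_m/\kappa\quad\Longrightarrow\quad w_\ell(\kappa)\ge1+m2^{-\ell}.
\end{align}
\end{lemma}

Beyond such a level, the probability that an object is still missing falls faster than its weight grows.

\begin{lemma}
\label{lem:tail}
Fix the widths, integers $0\le a\le J$ with $a<L$, and $x\in T_m$. Condition on a set $X_a$ containing $x$, and let $B=|X_a\cap T_m|$. If every level $\ell$ with $J\le\ell<L$ is probed with width at least $144(1+B2^{a-\ell})$, then
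\begin{align}
\sum_{\ell=J}^{L-1}2^\ell\Pr(\text{the probes at levels $J,\dots,\ell$ all miss $x$}\mid X_a,\ x\in X_\ell)\le10\cdot2^J .
\end{align}
\end{lemma}

Fix $m$ with $f_m>0$, condition on the pilot, and write $D=D_m$. Our main step is to show
\begin{align}
\label{eq:prefix}
\Gamma_m:=\sum_{x\in T_m}\Var(W_x\mid\text{pilot})=\cO(mD/K).
\end{align}
Let $a\le a'$ be the least nonnegative integers with $2^a\ge D/K$ and $2^{a'}\ge D/K'$. In Equation~\ref{eq:variance}, the levels below $a$ contribute at most $m(2^a-1)\le2mD/K$ to $\Gamma_m$. We may therefore assume $a<L$.

Put $\mu=m2^{-a}$ and $B=|X_a\cap T_m|$. Given $X_a$ and $x\in X_a\cap T_m$, let $s_x$ be the probability that the sweep at level $a$ misses $x$, and let
\begin{align}
Z_x=\sum_{\ell=a}^{L-1}2^\ell\Pr(\text{the probes at levels $a,\dots,\ell$ all miss $x$}\mid X_a,\ x\in X_\ell).
\end{align}
Given $X_a$, this sweep is independent of the probes and of later promotions. So the levels $\ell\ge a$ contribute at most $\sum_{x\in T_m}\Ex[s_xZ_x\mid x\in X_a]$. We split this expectation into two cases.

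\emph{Case 1: $B\le4(1+\mu)$.} For $\ell\ge a'$, Lemma~\ref{lem:pilot} gives $1+B2^{a-\ell}\le5+4m2^{-\ell}\le5w_\ell(K')$. Thus Lemma~\ref{lem:tail} applies with any $J\ge a'$.
\begin{itemize}
\item If $D>K'$, take $J=a'$. Then $Z_x\le11\cdot2^{a'}\le22D/K'$.
\item If $D\le K'$, then $a=a'=0$. The probe at level $0$ has width at least $K'$, so it misses $x$ with probability at most $m/K'\le D/K'$, independently of later levels. Taking $J=1$ gives $Z_x\le21D/K'$.
\end{itemize}
Moreover, $X_a\cap T_m=\Top_B(X_a)$ and $B\le4w_a(K)$. Equation~\ref{eq:sweep} therefore gives $\sum_{x\in X_a\cap T_m}s_x\le2pB$. Since $\Pr(x\in X_a)=2^{-a}$, this case contributes at most
\begin{align}
\frac{22D}{K'}\cdot2^a\,\Ex[2pB]=\frac{44\,p\,mD}{K'}\le\frac{44\,mD}{K}.
\end{align}

\emph{Case 2: $B>4(1+\mu)$.} This requires $a>0$, so $2^a\le2D/K$. Every probe in the second round has width at least $720$. Hence Lemma~\ref{lem:tail} applies with $J=a+\lceil\log_2B\rceil$ and gives $Z_x\le22\cdot2^aB$. Given $x\in X_a$, the variable $B$ has mean $\bar B\le1+\mu$ and variance at most $\mu$. In the present case $B-\bar B>3(1+\mu)$, so
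\begin{align}
B\le\tfrac43(B-\bar B)\le\frac{(B-\bar B)^2}{1+\mu}.
\end{align}
The right side has conditional expectation below $1$. This case therefore contributes at most $22\cdot2^am\le44mD/K$, which proves Equation~\ref{eq:prefix}.

Averaging over the pilot, Lemma~\ref{lem:pilot} gives $\Ex[\Gamma_m]=\cO(mF/(f_mK))$. We now sum by parts and use $f_m^2-f_{m+1}^2\le2f_m(f_m-f_{m+1})$:
\begin{align}
\Var(E)=\sum_{m:\,f_m>0}(f_m^2-f_{m+1}^2)\,\Ex[\Gamma_m]
\le\cO\!\left(\frac FK\right)\sum_mm(f_m-f_{m+1})=\cO\!\left(\frac{F^2}K\right).
\end{align}
This is at most $\epsilon^2F^2$ when $C$ is large enough.
\end{proof}

\subsection{Attention}

Because the weights are uncorrelated, they also serve for signed and vector-valued sums.

\begin{corollary}
Let $v_x$ be vectors of Euclidean norm at most $1$, let $F>0$, and let $y=\sum_xf(x)v_x/F$. Under per-set recall $r$ and for $\epsilon\le1/5$, the weights of Theorem~\ref{thm:main} satisfy $\|\sum_xW_xf(x)v_x/E-y\|\le12\epsilon$ with probability at least $2/3$.
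\end{corollary}
\begin{proof}
The error is $\|N\|/E$, where $N=\sum_x(W_x-1)f(x)(v_x-y)$. We have $\Ex\|N\|^2\le4\Var(E)\le4\epsilon^2F^2$. Hence $\Pr(\|N\|>6\epsilon F)\le1/9$, and Chebyshev's inequality gives $\Pr(E<F/2)\le4\epsilon^2\le 4/25$.
\end{proof}

With $f(x)=\exp(q\cdot x)$, the vector $y$ is the output of softmax attention.

\section{Lower Bounds}
\label{sec:lower}

In this section a method must work for every nonnegative $f$, about which it learns only through searches and evaluations. An object is \emph{read} if it is returned or evaluated. A method with budget $Q$ reads at most $2Q$ objects in expectation.

Our hard indexes all work in the same way. They \emph{demote} some objects by ranking them as though their value were zero, and then answer exactly for the modified ranking. Such an index can miss only demoted objects of positive value. We call an answer \emph{blind} if every object is demoted.

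\subsection{Average recall}

\begin{proposition}
\label{prop:floor}
Let $0<r<1$ and $n\ge2\lceil1/p\rceil$. For every method with budget $Q\le n/8$, there are a function $f$ and a deterministic index with average recall $r$ for which $\Ex|E-F|\ge(1-r)F/12$.
\end{proposition}
\begin{proof}
Let $V$ consist of the first $M=\lceil1/p\rceil$ objects in the tie-breaking order. With $f=\one_V$ and an exact index, some $x\notin V$ is read with probability at most $1/2$. Now take $f=\one_{V\cup\{x\}}$ and the index that always demotes $x$. For a random subsample $S$, the probability that an object lies in $\Top_k(S)$ is nonincreasing in its rank, and these probabilities sum to at most $k$. So $\Pr(x\in\Top_k(S))\le k/(M+1)\le pk$, and the index has average recall $r$.

The two runs agree unless $x$ is read, while the two sums differ by $1$. One run therefore has expected error at least $1/4$, and in both $F\le M+1\le3/p$.
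\end{proof}

\subsection{Per-set recall}

\begin{theorem}
\label{thm:lower}
There is a constant $c>0$ such that the following holds. Let $0<r<1$, $0<\epsilon\le c(1-r)$ and $n\ge1/(r\epsilon^2)$. Suppose a method has budget $Q\le n/16$, opens $t$ indexes and stores $\sigma$ copies. Suppose also that $\Ex(E-F)^2\le\epsilon^2F^2$ for every $f$ and every index with per-set recall $r$. Then
\begin{align*}
\text{(a)}\ \ Q\ge\frac c{r\epsilon^2},\qquad
\text{(b)}\ \ \sigma\ge\frac{\ln(1/(2\epsilon))}{\ln(1/p)},\qquad
\text{(c)}\ \ t\ge\frac{c\,(1-r)^2}{r\epsilon^2\log(2+r\sigma)} .
\end{align*}
If in addition $\Ex[E]=F$ for all these functions and indexes, then
\begin{align*}
\text{(d)}\ \ t\ge\frac{\ln(n/(4Q))}{\ln(1/p)} .
\end{align*}
\end{theorem}

We may always take $t\le Q$, and $1/\ln(1/p)\ge(1-r)/r$. Let $r\le0.99$, let $\epsilon$ be below a small constant, and let $n\ge(r\epsilon^2)^{-3}$. Then every unbiased method with this accuracy and $Q\le n/16$ has
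\begin{align}
Q=\Omega\!\left(\frac{\log n+\epsilon^{-2}}r\right),\qquad\sigma=\Omega\!\left(\frac{\log(1/\epsilon)}r\right).
\end{align}
The first bound follows from (a) and (d) when $Q\le\sqrt n$, and from the assumption on $n$ otherwise. Both bounds match Theorem~\ref{thm:main}.

Part (b) also shows that disjoint levels, which have $\sigma=1$, cannot give root mean squared relative error much below $1-r$ with any estimator of sublinear budget. Part (c) shows that the term $(1-r)^2\epsilon^{-2}/r$ in the number of opened indexes is necessary at our storage, up to a factor $\cO(\log\log(1/\epsilon))$. With exact search, $\cO(\log n)$ indexes suffice for every $\epsilon$.

\begin{proof}
Part (c) is proved in Appendix~\ref{app:indexes}.

\emph{Part (a).} Let each built index, independently for each $k$, be exact with probability $r$ and blind otherwise. Let the values $f(x)$ be independent Bernoulli variables with mean $\lambda=M/n$, where $M=1/(8\epsilon^2)\ge1$. Note that $\lambda\le r/8$.

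We expose values as the method runs. An exact search scans its set in the tie-breaking order until it has seen $k$ ones or reaches the end. Reading an object also exposes it. Let $N$ be the number of exposed ones. Each new search is exact with probability $r$, so $\Ex[N]\le rQ+2\lambda Q\le2rQ$.

Given the run, the unexposed values are still independent Bernoulli variables, and their expected number is $n-\Ex[N]/\lambda$. Hence
\begin{align}
(1-\lambda)(M-\Ex[N])\le\Ex(E-F)^2\le\epsilon^2(M^2+M)\le M/4 .
\end{align}
This gives $\Ex[N]\ge M/2$, and so $Q\ge M/(4r)$.

\emph{Part (b).} For $\pi\in[r,1]$, let each built index independently be exact for all $k$ with probability $\pi$, and blind for all $k$ otherwise. This has per-set recall $r$. The run on $f=0$ does not depend on these coins, and it must output $0$ almost surely. Call it the zero run.

Take $\pi=r$ and a uniformly random object $x$. With probability at least $1/2-2Q/n\ge1/4$, the object $x$ lies in at most $2\sigma$ indexed sets and is not read in the zero run. All of those indexes are then blind with probability at least $p^{2\sigma}$. In this event, the run on $f=\one_{\{x\}}$ equals the zero run and has error $1$. Thus $\epsilon^2\ge p^{2\sigma}/4$.

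\emph{Part (d).} Use the same family of indexes. Fix an object $x$ that the zero run reads with probability at most $2Q/n$, and let $f=\one_{\{x\}}$. Assign coins $z\in\{0,1\}^t$ to the indexes in the order in which they are opened, with $1$ meaning exact. Unbiasedness says that
\begin{align}
\sum_{z\in\{0,1\}^t}\pi^{|z|}(1-\pi)^{t-|z|}\,\Ex[E\mid z]=1\qquad\text{for all }\pi\in[r,1].
\end{align}
The conditional expectations do not depend on $\pi$, and they are finite by accuracy at $\pi=r$. So this polynomial identity also holds at $\pi=0$, which gives $\Ex[E\mid z=0]=1$.

Given $z=0$, the output is zero unless the zero run reads $x$. By the Cauchy--Schwarz inequality, $\Ex[E^2\mid z=0]\ge n/(2Q)$. At $\pi=r$ we conclude that $2\ge1+\epsilon^2\ge\Ex[E^2]\ge p^tn/(2Q)$.
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Reductions to black-box search}
\citet{uai2017} and \citet{karppa} add a uniform sample to the result of one search. The estimator of \citet{karppa} is unbiased however poor the search is, but designs of this kind read polynomially many objects in the worst case. Our starting point is the reduction of \citet{source}, from which we take the use of one index per geometrically sampled level.

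The closest later work is that of \citet{zharkov}, which is based on priority sampling \citep{duffield}. For exact search, they retrieve $\cO(\log n+\epsilon^{-2})$ keys in expectation by repeatedly deepening searches, and they prove a lower bound of $\Omega(\min\{n,\log n/\log\log n+\epsilon^{-2}\})$ for attention. They also remove the $\log n$ term by appending a coordinate to the keys and the query. At $r=1$, Theorem~\ref{thm:main} recovers their first bound with two rounds and a fixed search budget.

\paragraph{Estimators based on hashing}
Hashing-based estimators \citep{cs17,spring} weight objects by collision probabilities, which are known for the hash family. \citet{ckns} combine geometric sampling with enough hash tables to recover the relevant sampled points with high probability. These methods give running times for particular kernels, but they rely on the internal design of the index. Per-query recall guarantees for search in vector databases are studied by \citet{loh}.

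\paragraph{Sources of the techniques}
Subsampling nonrespondents and increasing their weights is due to \citet{hansen}, and \citet{elbadry} extended it to several waves. Equation~\ref{eq:estimate} applies this idea to search, and it is related to debiasing by random truncation \citep{rhee}. Allocating effort by estimated contribution goes back to \citet{neyman}. Random subsets were used to reduce top-$k$ search to maximum search by \citet{rahul}. Our contribution is the guarantees under adversarial recall, the combination of sweeps, probes and an unreliable pilot that attains them, and the lower bounds.

\section{Discussion}
\label{sec:discussion}

\paragraph{Limitations of the model}
Both recall assumptions concern a given query and all cutoffs, including $k=1$. Benchmarks usually report an average over queries at one cutoff, which implies neither assumption. Algorithm~\ref{alg:main} needs a lower bound on $r$, although an incorrect bound affects only the variance and introduces no bias. We count retrieved objects and opened indexes rather than running time. We have not optimized the constants or run experiments.

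The lower bounds do not cover methods that transform the vectors or exploit their geometry. As $r$ approaches $1$, they also leave gaps in the $\log n$ term and in the storage.

\paragraph{Searching the levels of a graph index}
\citet{source} suggest reusing the nested layers of an HNSW graph. Proposition~\ref{prop:unbiased} indicates an order in which to do so. The search of $X_{\ell+1}$ may start from results found in $X_\ell$, and the estimate remains unbiased provided that each layer is built and searched without using sparser layers. The usual descent from sparse to dense layers does not meet this condition. Whether the upward traversal is competitive in practice is a question for experiments.

\appendix

\section{Proofs of the lemmas for Theorem~\ref{thm:main}}
\label{app:lemmas}

The appendices use two standard facts. The first is the Chernoff bound $\Pr(Z\ge y)\le(e\mu/y)^y$ for a binomial variable $Z$ with $\Ex[Z]\le\mu\le y$. The second is the inequality of \citet{harris}: a bounded nondecreasing function and a bounded nonincreasing function of independent real random variables have nonpositive covariance.

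\subsection{Probes}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Let $h=\max(4,1/(2p))$, with $h=\infty$ if $p=0$. We first construct a \emph{block}, which supports probes of width $w\le h$ on any set.

If $p\le1/8$, the block is a single index, swept to depth $w$. By Equation~\ref{eq:sweep}, the object of rank $b\le w$ is missed with probability at most $2pb\le b/w$. For $b>w$ there is nothing to prove.

If $p>1/8$, then $h=4$. The block consists of $\lceil3/r\rceil$ independent partitions, each assigning every object independently to one of four shards. Every nonempty shard is indexed and is searched with $k=1$. In each partition, an object of rank $b\le3$ is first in its shard with probability at least $9/16$, and it is then returned with probability at least $r$. So it is missed with probability at most $(1-r/2)^{3/r}<1/4\le b/w$. For $b\ge4$ there is again nothing to prove.

In both cases a block stores $\cO(1/r)$ copies, opens $\cO(1/r)$ indexes and uses budget $\cO(w/r)$. This proves the lemma for $w\le h$.

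For $w>h$, let $I=\lceil\log_2(4w/h)\rceil$. For each $i=0,\dots,I$, independently assign the objects of $S$ to $2^i$ uniformly random shards and build a block on each shard. The probe uses all these blocks with width $h$. In partition $i$, the object of rank $b$ has expected rank at most $1+b2^{-i}$ within its shard. It is therefore missed with probability at most $(1+b2^{-i})/h$, independently for different $i$.
\begin{itemize}
\item If $b\ge2^I$, partition $I$ alone misses it with probability at most $2b/(h2^I)\le b/w$.
\item If $b<2^I$, every partition with $i\ge\lceil\log_2b\rceil$ misses it with probability at most $2/h\le1/2$. All of them miss it with probability at most $(2/h)2^{\lceil\log_2b\rceil-I}\le4b/(h2^I)\le b/w$.
\end{itemize}
The probe uses fewer than $2^{I+1}\le16w/h\le32pw$ blocks, each with budget $\cO(h/r)$. Building the partitions needed for $\bar w$ supports all smaller widths. There are $\cO(\log(2+p\bar w))$ such partitions, and each stores $\cO(1/r)$ copies.
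\end{proof}

\subsection{The pilot}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Let $u$ be the largest nonnegative integer with $2^u\le m/32$ and $g_u\ge f_m$. Define $D_m=Gm^2/(f_m4^u)$ if such a $u$ exists, and $D_m=m^2$ otherwise. In the first case $G\ge2^uf_m$, so $D_m\ge m$ in both cases.

Suppose $2^\ell\ge D_m/\kappa$. In the first case, $2^\ell\alpha_u\ge m^2/4^u\ge1$. The term for $u$ therefore appears in Equation~\ref{eq:width}, and it contributes $2^{u-\ell}\sqrt{2^\ell\alpha_u}\ge m2^{-\ell}$. In the second case, $\kappa2^{-\ell/2}\ge\sqrt\kappa\,m2^{-\ell}\ge m2^{-\ell}$. This proves the implication.

Next we bound $\Ex[G]$. The value $g_v$ is at most the second largest value in $Y_v$, taken to be zero if $|Y_v|<2$. Also $\Pr(|Y_v\cap T_j|\ge2)\le\min(1,j^24^{-v})$. Hence
\begin{align}
\Ex[G]\le\sum_{j=1}^n(f_j-f_{j+1})\sum_{v\ge0}\min(2^v,j^22^{-v})\le\sum_{j=1}^n4j(f_j-f_{j+1})=4F .
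\end{align}

If $m<32$, then $D_m<1024\le1024F/f_m$. Otherwise let $v_0=\lfloor\log_2(m/32)\rfloor$. For $v\le v_0$, the variable $|Y_v\cap T_m|$ is binomial with mean at least $32$. By Chebyshev's inequality, it is below $2$ with probability at most $32/31^2<1/16$. The probe misses one of the top two objects of $Y_v$ with probability at most $3/48$. Thus $\Pr(g_v<f_m)\le1/8$, independently for different $v\le v_0$.

Let $\tau\in\{0,\dots,v_0+1\}$ be the number of consecutive indices $v=v_0,v_0-1,\dots$ with $g_v<f_m$. Then $\Pr(\tau\ge s)\le8^{-s}$, so $\Ex[4^\tau]\le2$. Since $m<64\cdot2^{v_0}$,
\begin{align}
D_m\le64^2\,\frac{4^\tau G}{f_m}+m^2\,\one[\tau=v_0+1].
\end{align}
The second term has expectation at most $m^2(32/m)^3\le1024$. As functions of the independent variables $g_v$, the quantity $G$ is nondecreasing and $4^\tau$ is nonincreasing. Harris's inequality gives $\Ex[4^\tau G]\le8F$, and so $\Ex[D_m]=\cO(F/f_m)$.
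\end{proof}

\subsection{Missing an object at many levels}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Fix $\ell$, let $s=\ell-J+1$, and condition on $X_a$ and $x\in X_\ell$. For $J\le j\le\ell$, put $\mu_j=B2^{a-j}$. The number $Z_j$ of objects of $T_m\setminus\{x\}$ in $X_j$ is binomial with mean at most $\mu_j$. The rank of $x$ in $X_j$ is at most $1+Z_j$.

Call level $j$ bad if $Z_j\ge8(1+\mu_j)$. By the Chernoff bound, this has probability at most $\mu_j^8$ when $\mu_j\le1$, and at most $2^{-8\mu_j}\le\mu_j^{-8}$ when $\mu_j\ge1$. With $j^*=a+\log_2B$, both bounds equal $2^{-8|j-j^*|}$. By a union bound, the probability that some level with $|j-j^*|\ge s/4$ is bad is at most $3\cdot4^{-s}$.

Outside this event, at least $s/2-1$ of the $s$ levels are not bad. At each such level, $x$ has rank at most $9(1+\mu_j)$, so the probe misses it with probability at most $1/16$. Given the sets, the probes are independent. All $s$ probes therefore miss $x$ with probability at most $3\cdot4^{-s}+16^{1-s/2}=19\cdot4^{-s}$. The lemma follows from $\sum_{s\ge1}2^{J+s-1}\cdot19\cdot4^{-s}=9.5\cdot2^J$.
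\end{proof}

\section{Lower bound on the number of opened indexes}
\label{app:indexes}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Set
\begin{align}
\bar p=\min(p,\tfrac12),\qquad\pi=\min(1,2r),\qquad M=\frac{\bar p}{2000\epsilon^2},\qquad\lambda=\frac Mn,\qquad\gamma=\frac{\bar p\lambda}{16}.
\end{align}
For small $c$ we have $M\ge1$ and $\lambda\le1/2$. Independently place each object in a set $V$ with probability $\lambda$, in a set $H$ with probability $\gamma$, and in neither otherwise. Let $f=1$ on $V$, let $f$ be an independent fair bit on each object of $H$, and let $f=0$ elsewhere. We show that the method must learn most of these bits, and that each index reveals few of them.

\emph{The index.} List $S$ in the tie-breaking order. Call a prefix $P$ \emph{crowded} if $|P\cap H|>\bar p\,|P\cap V|$. Let $P_S$ be the longest crowded prefix, or the empty set if there is none. Each built index is independently \emph{live} with probability $\pi$ and blind otherwise. A live index demotes the objects of $H\setminus P_S$. For functions not of the above form, we let the index be exact.

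Fix $V$, $H$ and the bits. The objects of value $1$ in $\Top_k(S)$ are exactly those of some prefix $P$. If $P\subseteq P_S$, a live index misses nothing. Otherwise $P$ is not crowded, and a live index misses at most $|P\cap H|\le\bar p\,|P\cap V|\le\bar pk$ objects. The expected number of misses is thus at most $(1-\pi+\pi\bar p)k=pk$. So the index has per-set recall $r$ for every $V$ and $H$.

\emph{Exposure.} For the analysis, reveal $V$ and the randomness of the method at the start. To expose an object is to reveal its value and whether it lies in $H$. When an index on $S$ is first opened, reveal whether it is live. If it is, reveal $P_S$ and expose its objects. Also expose every object that is read. This information determines the run.

Given this information and $H$, the bits of the unexposed objects of $H$ remain independent and fair. If $U$ is their number, then
\begin{align}
\frac{\Ex[U]}4\le\Ex(E-F)^2\le\epsilon^2\,\Ex[F^2]\le6\epsilon^2M^2<\frac{\bar pM}{256}=\frac{\gamma n}{16}.
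\end{align}
Hence more than $3\gamma n/4$ objects of $H$ are exposed in expectation.

At any time, all that is known about the unexposed objects outside $V$ is that certain prefixes are not crowded. This event is decreasing in their memberships in $H$. By Harris's inequality, a newly read object lies in $H$ with conditional probability at most $\gamma/(1-\lambda)\le2\gamma$. Reading therefore exposes at most $4\gamma Q\le\gamma n/4$ objects of $H$ in expectation. The prefixes $P_S$ must expose more than $\gamma n/2$.

\emph{The yield of one index.} Let $h_S=|P_S\cap H|$ and $i\ge1$. If $h_S=i$, then $S$ meets $H$, which has probability at most $\gamma|S|$. Moreover, the $i-1$ gaps between the first $i$ objects of $H$ in $S$ contain fewer than $i/\bar p$ objects of $V$ in total. Extend $S$ by an infinite sequence of independently labeled objects. Given the position of the first object of $H$, the numbers $N_1,N_2,\dots$ of objects of $V$ in the following gaps are independent geometric variables, with
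\begin{align}
\Ex\bigl[e^{-\bar pN_j}\bigr]=\frac{\gamma}{\gamma+\lambda(1-e^{-\bar p})}\le\frac18 .
\end{align}
Markov's inequality gives $\Pr(h_S=i)\le\gamma|S|\,e^i\,8^{1-i}\le6\gamma|S|2^{-i}$. So $\Ex(h_S-s)_+\le12\gamma|S|2^{-s}$ for every integer $s\ge1$.

\emph{Conclusion.} The method opens at most $\pi t$ live indexes in expectation. Charge up to $s$ exposed objects of $H$ to each of them. Bound the excess by summing $(h_S-s)_+$ over all live indexes, opened or not. The indexed sets are independent of $V$ and $H$, so
\begin{align}
\frac{\gamma n}2\le\pi ts+12\pi\gamma\sigma n\,2^{-s}.
\end{align}
Taking $s=\lceil\log_2(2+48\pi\sigma)\rceil$ gives $t\ge\gamma n/(4\pi s)$. The claim follows because $\gamma n=\bar p^2/(32000\epsilon^2)$, $\bar p\ge p/2$ and $\pi\le2r$.
\end{proof}

\end{document}
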